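\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}{Claim}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\APS}{\mathsf{APS}}
\newcommand{\MMS}{\mathsf{MMS}}
\newcommand{\MES}{\mathsf{MES}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\cut}{cut}

\title{The Any Price Share Under Submodular Valuations:\\ Three Marginal Values Versus Four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Any Price Share ($\APS$) of an agent whose valuation is monotone submodular and has few distinct marginal values. Kulkarni, Kulkarni and Mehta showed how to compute the $\APS$ for marginals in $\{0,1\}$, and stated that it is $\NP$-hard to approximate beyond $5/6$ for marginals in $\{0,\frac12,1\}$. We show that hardness of approximation in fact begins at four values.

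For any valuation with at most three marginal values, we prove that two bundles that are the only ones demanded at some prices differ in value by at most the largest marginal. As a consequence, for every entitlement, the $\APS$ is within one good of the best expected value of a lottery that respects the entitlement. We also obtain a deterministic algorithm that, given the three values and a value oracle on $m$ goods, approximates the $\APS$ within $1-\varepsilon$ in time $m^{O(1/\varepsilon)}$ times a polynomial in the input length. The exponent is optimal up to a constant factor. Thus, unless $\mathsf{P}=\NP$, the $5/6$ hardness holds for the maximin share but not for the $\APS$.

Both conclusions fail for marginals in $\{0,1,2,3\}$, even for coverage valuations and two agents. There the $\APS$ can be $\Omega(m)$ below the lottery value, and it has no approximation scheme unless $\mathsf{P}=\NP$.
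\end{abstract}

\section{Introduction}

Share-based fairness assigns to each agent a value that she may claim when a set $[m]$ of indivisible goods is divided. The claim depends only on her valuation $v:2^{[m]}\to\mathbb{R}_{\ge0}$ and on her entitlement $b$, which is $1/n$ among $n$ equal agents. To verify that she was treated fairly, an agent has to be able to compute her share, at least approximately.

The Any Price Share ($\APS$) of Babaioff, Ezra and Feige~\cite{BEF} is the value that she can afford with budget $b$, whatever prices of total $1$ are put on the goods. Equivalently, it is the highest value that she can obtain \emph{with certainty} from a lottery that gives her each good with probability at most $b$. It therefore lies between two other benchmarks. For $b=1/n$ it is at least the maximin share ($\MMS$). It is at most the highest \emph{expected} value of such a lottery, which we denote by $\MES$.

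Kulkarni, Kulkarni and Mehta~\cite{KKM} studied the $\APS$ according to the marginal values that a valuation may have. For submodular valuations with marginals in $\{0,1\}$ they proved that $\APS=\MMS$, which makes the share efficiently computable. For marginals in $\{0,\frac12,1\}$ they proved that the $\MMS$ is $\NP$-hard to approximate beyond $5/6$, and stated the same for the $\APS$ as a corollary. That inference has a gap: on the instances of their reduction, the $\APS$ is determined by a linear program of polynomial size (Remark~\ref{rem:kkm}). This leaves the following questions.

\medskip
\textit{Question 1: How many marginal values does it take to make the $\APS$ hard to approximate?}

\textit{Question 2: For which marginal values does the $\APS$ stay close to its relaxation $\MES$?}
\medskip

We show that the two questions have the same threshold, between three values and four. The main case is that of three values in arithmetic progression. The valuation is then, up to scaling and an additive term, the rank function of a $2$-polymatroid. Such valuations need not be gross substitutes. Their demand problem contains matroid parity, so it takes exponentially many value queries to solve exactly, and a small change in prices can replace the whole demanded bundle. We prove that, nevertheless, the \emph{value} and the \emph{size} of the demanded bundle change by at most one good at a time. Both of our positive results follow from this fact.

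For monotone submodular valuations, we prove the following.
\begin{itemize}
\item With at most three marginal values, the largest being $c>0$, we have $\MES-c<\APS\le\MES$ for every entitlement (Theorem~\ref{thm:flat}).
\item With at most three marginal values, given as input, a $(1-\varepsilon)$-approximation of the $\APS$ and a lottery certifying it can be computed with $m^{O(1/\varepsilon)}\cdot\mathrm{poly}(\text{input length})$ operations and value queries (Theorem~\ref{thm:ptas}).
\item For marginals in $\{0,1,2\}$, $m^{\Omega(1/\varepsilon)}$ value queries are necessary (Theorem~\ref{thm:query}).
\item For marginals in $\{0,1,2,3\}$ and $b=1/2$, the difference $\MES-\APS$ can be $\Omega(m)$, and approximating the $\APS$ within some constant factor is $\NP$-hard (Theorem~\ref{thm:four}).
\end{itemize}
For comparison, the general-purpose approach, which uses Sviridenko's algorithm~\cite{Svi} as a separation oracle, approximates the $\APS$ within $1-1/e$. Our results concern the share of a single agent. They do not assert that an allocation can give every agent $1-\varepsilon$ of her share.

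\subsection{Further Related Work}

\paragraph{$\APS$ beyond additive valuations.}
Ben Uziahu and Feige~\cite{BF} give constant-factor $\APS$ allocations for submodular valuations, and Chen et al.~\cite{CLLZ} give the optimal factor $1/2$ for binary $\mathsf{XOS}$ valuations. Boehmer~\cite{Boe} studies the configuration LP for identical submodular valuations, whose value is the $\APS$. The benchmark $\MES$ is the concave closure of $v$ at the point $(b,\dots,b)$; see Feige~\cite{Fei} for its use in fair division.

\paragraph{Few marginal values.}
Barman and Verma~\cite{BV} compute $\MMS$ allocations for matroid rank functions. Cousins, Viswanathan and Zick~\cite{CVZ} introduced order-neutral valuations, for which the multiset of marginals of a bundle does not depend on the order of its goods. The observation that distinct pairwise sums force order-neutrality, which we use in Lemma~\ref{lem:generic}, comes from this line of work; see also~\cite{VNER}.

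\paragraph{Matroid parity.}
The exponential query lower bound is due to Jensen and Korte~\cite{JK} and Lov\'asz~\cite{Lov}, and Theorem~\ref{thm:query} adapts their construction. Approximation schemes are known for unit weights~\cite{LSV}, for weighted strongly base orderable matroids~\cite{Soto}, and, recently, for weighted general matroids~\cite{Parity}. The last of these is the closest algorithmic result. It maximizes weight without a budget, whereas the $\APS$ calls for a budget that is respected exactly. Our proofs do not use it. Lemma~\ref{lem:vector} is closely related to the theorem of Kobayashi, Murota and Tanaka~\cite{KMT} that M-convex functions on jump systems are closed under aggregation. We give a short direct proof of the form that we need.

\paragraph{Budget constraints.}
Combining a Lagrangian relaxation with a step between adjacent optima and a guess of the largest elements goes back to Ravi and Goemans~\cite{RG}. Shioura~\cite{Shi} gave an approximation scheme for gross substitutes valuations under budgets, which covers the easier of our two cases. Penalizing each exchange in order to keep augmentations short is in the spirit of cost scaling~\cite{GT}.

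\section{Notation and Preliminaries}

\textit{Notation.} For a vector $x$ and a set $S$ we write $x(S)=\sum_{g\in S}x_g$. The indicator vector of $S$ is $\one_S$. We abbreviate $S\cup\{g\}$ and $S\setminus\{g\}$ by $S+g$ and $S-g$.

\noindent\textbf{Model.} An agent has a rational entitlement $b\in(0,1]$ and a valuation $v$ on $[m]$, accessed through value queries. A \emph{lottery} is a random bundle $S$. It is \emph{$b$-feasible} if $\Pr[g\in S]\le b$ for every good $g$.

\subsection{Fairness Notions}

\paragraph{Any Price Share.} We use both of the following expressions, which are equal by~\cite{BEF}:
\begin{equation}\label{eq:aps}
\APS=\min_{p\ge0,\ p([m])=1}\ \max_{S:\,p(S)\le b}v(S)
=\max\{z:\text{some $b$-feasible lottery always has } v(S)\ge z\}.
\end{equation}

\paragraph{The two neighboring benchmarks.} $\MES$ is the maximum of $\E[v(S)]$ over $b$-feasible lotteries. For $b=1/n$, $\MMS$ is the largest $z$ such that $[m]$ splits into $n$ bundles of value at least $z$. A uniformly random part of such a partition is a $b$-feasible lottery, so $\MMS\le\APS\le\MES$.

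\subsection{Valuation Functions}

All valuations in this paper are monotone and submodular, with $v(\emptyset)=0$. Write $v(T|S)=v(S\cup T)-v(S)$. The \emph{marginals} of $v$ are the numbers $v(g|S)$ with $g\notin S$. If they all lie in a set $C$, then the same is true of the valuation $v(\cdot|F)$ restricted to any set of goods outside $F$. We call $C$ a \emph{progression} if $C=\{a,a+h,a+2h\}$ with $a\ge0$ and $h>0$.

A bundle is \emph{demanded} at prices $q\in\mathbb{R}^m$ if it maximizes the utility $v(S)-q(S)$. These prices may be negative.

\begin{definition}
Two distinct bundles are \emph{adjacent} if, at some prices, they are exactly the demanded bundles.
\end{definition}

\begin{lemma}\label{lem:simplex}
If $A$ is not demanded at prices $q$, then some bundle adjacent to $A$ has strictly higher utility than $A$ at $q$.
\end{lemma}
\begin{proof}
The prices $r$ at which $A$ is demanded form the polyhedron defined by $r(B)-r(A)\ge v(B)-v(A)$ for all $B\ne A$. It is full-dimensional, since all inequalities are strict when $r$ is very negative on $A$ and very positive elsewhere. Hence $q$ violates an inequality that defines a facet, say the one of $B$.

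At a relative interior point of this facet, every tight inequality defines the same hyperplane. The normal $\one_B-\one_A$ has support $A\triangle B$, which determines $B$. So exactly $A$ and $B$ are demanded at that point.
\end{proof}

We also need a known characterization of gross substitutes. For distinct $i,j\notin S$, let $\delta_{ij}(S)=v(i|S)-v(i|S+j)$. This number is nonnegative and symmetric in $i,j$.

\begin{claim}[\cite{RGP,FY}]\label{clm:gs}
Suppose that $\delta_{ik}(S)\ge\min\{\delta_{ij}(S),\delta_{jk}(S)\}$ for all $S$ and all distinct $i,j,k\notin S$. Then for all bundles $S,T$ and every $g\in S\setminus T$ there is $H\subseteq T\setminus S$ with $|H|\le1$ such that
\[
v(S)+v(T)\le v\big((S-g)\cup H\big)+v\big((T+g)\setminus H\big).
\]
\end{claim}

\subsection{Polymatroid Preliminaries}

Let $u$ be a valuation on a set $N$ with marginals in $\{0,1,2\}$. Its \emph{integer polymatroid} is
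\[
P(u)=\{x\in\mathbb{Z}_{\ge0}^N:\ x(R)\le u(R)\text{ for all }R\subseteq N\}\subseteq\{0,1,2\}^N .
\]
Let $e_i$ be the $i$-th unit vector, and let $e_0=0$. The following properties are standard~\cite[Chapter 4]{Mur}.

\begin{claim}\label{clm:poly}
\begin{enumerate}
\item For every $R\subseteq N$, $u(R)=\max\{x(N):x\in P(u),\ \supp x\subseteq R\}$.
\item If $x,y\in P(u)$ and $x_i>y_i$, then $x-e_i+e_l$ and $y+e_i-e_l$ both lie in $P(u)$, either for $l=0$ or for some $l\in N$ with $x_l<y_l$.
\end{enumerate}
\end{claim}

\section{Submodular Valuations with Three Marginal Values}\label{sec:three}

In this section and the next, the marginals of $v$ lie in a set $C\subseteq\mathbb{R}_{\ge0}$ with $|C|\le3$ and $c=\max C>0$. We prove Theorem~\ref{thm:adjacent} and deduce Theorem~\ref{thm:flat} from it.

\begin{theorem}\label{thm:adjacent}
Let $v$ have marginals in $C$, where $|C|\le3$. Any two adjacent bundles $S,T$ satisfy
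\[
|v(S)-v(T)|\le c\qquad\text{and}\qquad\big||S|-|T|\big|\le1 .
\]
\end{theorem}

\noindent\textbf{Proof Idea.} If $C$ is not a progression, then $v$ is gross substitutes, and adjacent bundles differ by a single exchange. If $C$ is a progression, then demand amounts to maximizing a separable function over a polymatroid in $\{0,1,2\}^N$. This function is not concave, because a good costs the same whether it contributes one unit of value or two. We admit the non-concave coordinates one at a time. When two optima take the values $0$ and $2$ in such a coordinate, we compare each of them with the best point that takes the value $1$. By induction each comparison has distance at most $2$. One unit of each is spent on that coordinate, so at most $2$ units remain for all the others.

\medskip
We begin with the easier case.

\begin{lemma}\label{lem:generic}
If $|C|\le3$ and $C$ is not a progression, then adjacent bundles satisfy $|S\setminus T|\le1$ and $|T\setminus S|\le1$.
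\end{lemma}
\begin{proof}
The sum of two elements of $C$ determines them as a multiset. Add some goods to a bundle one by one, and record their marginals. Swapping two consecutive goods preserves the sum of their two marginals. Hence the recorded multiset does not depend on the order.

We check the condition of Claim~\ref{clm:gs}. Fix a bundle $R$, write $\delta_{ij}=\delta_{ij}(R)$, and assume that $\delta=\min\{\delta_{ij},\delta_{jk}\}>0$. The two orders of $i,j$ give
\[
\{v(i|R),\ v(j|R)-\delta_{ij}\}=\{v(j|R),\ v(i|R)-\delta_{ij}\},
\]
so $v(i|R)=v(j|R)$. Call this value $t$. Likewise $v(k|R)=t$. In the order $j,i,k$, only the first marginal exceeds $t-\delta$. In the order $i,k,j$, the first two marginals are $t$ and $t-\delta_{ik}$. Therefore $\delta_{ik}\ge\delta$.

Now let $S,T$ be the only demanded bundles at some prices, named so that there is $g\in S\setminus T$. The two bundles given by Claim~\ref{clm:gs} have the same total price as $S$ and $T$, so both are demanded. Since $(S-g)\cup H\ne S$, it equals $T$.
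\end{proof}

The next lemma is the main step.

\begin{lemma}\label{lem:vector}
Let $u$ have marginals in $\{0,1,2\}$, and let $\Phi(x)=\sum_{j\in N}\varphi_j(x_j)$ for arbitrary functions $\varphi_j:\{0,1,2\}\to\mathbb{R}\cup\{-\infty\}$. Suppose that the maximum of $\Phi$ over $P(u)$ is finite and is attained at exactly two points $x,y$. Then
\[
|x(N)-y(N)|+\big|\{j:x_j-y_j\text{ is odd}\}\big|\le2 .
\]
\end{lemma}
\begin{proof}
Call $\varphi_j$ \emph{concave} if $2\varphi_j(1)\ge\varphi_j(0)+\varphi_j(2)$. In particular, it is concave if $\varphi_j(0)$ or $\varphi_j(2)$ is $-\infty$. For $J\subseteq N$ define
\[
d_J(x,y)=|x(N)-y(N)|+\sum_{j\notin J}|x_j-y_j|+\big|\{j\in J:x_j-y_j\text{ is odd}\}\big| .
\]
We prove by induction on $|J|$ that $d_J(x,y)\le2$ for every $\Phi$ as in the statement in which $\varphi_j$ is concave for all $j\notin J$. The case $J=N$ is the lemma.

Let $J=\emptyset$. Exchanging $x$ and $y$ if necessary, choose $i$ with $x_i>y_i$. Claim~\ref{clm:poly} gives points $x'=x-e_i+e_l$ and $y'=y+e_i-e_l$ of $P(u)$. By concavity $\Phi(x')+\Phi(y')\ge\Phi(x)+\Phi(y)$, so both are maximizers. Thus $x'=y$, and $d_\emptyset(x,y)=2$.

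Now let $j\in J$ and $J'=J-j$. Let $d$ be $d_J$ without the parity term of coordinate $j$. It satisfies the triangle inequality, and
\[
d_{J'}(z,z')=d(z,z')+|z_j-z'_j|\qquad\text{for all }z,z'.
\]

If $|x_j-y_j|\le1$, set $\varphi_j$ to $-\infty$ outside $\{x_j,y_j\}$. This makes $\varphi_j$ concave and does not change the maximizers. Hence $d_J(x,y)=d_{J'}(x,y)\le2$.

Otherwise we may assume that $x_j=0$ and $y_j=2$, so that $d_J(x,y)=d(x,y)$. Put
\[
\Psi(z)=\sum_{l\ne j}\varphi_l(z_l),\qquad P_t=\{z\in P(u):z_j=t\}.
\]
Then $x$ is the unique maximizer of $\Psi$ on $P_0$, and $y$ is the unique maximizer on $P_2$.

If $\Psi$ takes no finite value on $P_1$, replace $\varphi_j(1)$ by $(\varphi_j(0)+\varphi_j(2))/2$. Again $\varphi_j$ becomes concave and the maximizers do not change. Hence $d(x,y)\le d_{J'}(x,y)\le2$.

In the remaining case, add small generic linear functions to the $\varphi_l$ with $l\ne j$. This preserves concavity, keeps $x$ and $y$ the unique maximizers of $\Psi$ on $P_0$ and $P_2$, and gives $\Psi$ a unique maximizer $z$ on $P_1$. Consider the two concave choices
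\[
\big(\varphi_j(0),\varphi_j(1),\varphi_j(2)\big)=\big(-\Psi(x),-\Psi(z),-\infty\big)\quad\text{and}\quad\big(-\infty,-\Psi(z),-\Psi(y)\big).
\]
Under the first the maximizers are exactly $x,z$. Under the second they are exactly $z,y$. The induction hypothesis gives $d(x,z)+1\le2$ and $d(z,y)+1\le2$. Therefore $d(x,y)\le2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adjacent}]
If $C$ is not a progression, the theorem follows from Lemma~\ref{lem:generic} and monotonicity. So let $C=\{a,a+h,a+2h\}$, and write $v(R)=a|R|+h\,u(R)$. The valuation $u$ has marginals in $\{0,1,2\}$, and $S,T$ are its only demanded bundles at some prices $q$. Since $c=a+2h$, it suffices to show that
\begin{equation}\label{eq:goal}
|u(S)-u(T)|\le2\qquad\text{and}\qquad\big||S|-|T|\big|\le1 .
\end{equation}

Passing to $u(\cdot|S\cap T)$ on $N=S\triangle T$, we may assume that $S$ and $T$ partition $N$. Suppose that $q_g\le0$ for some $g\in N$, say $g\notin S$. Then $S+g$ is demanded, so $T=S+g$ and \eqref{eq:goal} holds. Assume from now on that all prices are positive.

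Consider the separable function $\Phi(x)=x(N)-q(\supp x)$ on $P(u)$. It is at most the utility of $\supp x$. By Claim~\ref{clm:poly} and the positivity of $q$, every maximizer $x$ has support $S$ or $T$ and satisfies $x(N)=u(\supp x)$, and both supports occur.

Add a small generic linear function to $\Phi$. Among the former maximizers there is now a unique best point $x$ with support $S$, and a unique best point $y$ with support $T$. Pick any $g\in N$. It lies in exactly one of the two supports, so adding a suitable small constant to $\varphi_g(1)$ and $\varphi_g(2)$ makes $x$ and $y$ tie. They are then the only maximizers.

Lemma~\ref{lem:vector} gives $|u(S)-u(T)|=|x(N)-y(N)|\le2$. Moreover, $2|S|$ equals $x(N)$ plus the number of odd coordinates of $x$, and the same holds for $T$ and $y$. So the lemma also gives $2\big||S|-|T|\big|\le2$.
\end{proof}

It follows that the expected value of a lottery can be obtained with certainty, up to one good.

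\begin{theorem}\label{thm:flat}
Let $v$ have marginals in $C$, where $|C|\le3$. For every lottery $S$ there is a lottery $S'$ that contains each good with the same probability as $S$, and always satisfies $v(S')>\E[v(S)]-c$. In particular, for every entitlement,
\[
\MES-c<\APS\le\MES .
\]
\end{theorem}
\begin{proof}
Let $x=\E[\one_S]$, and let $V\ge\E[v(S)]$ be the highest expected value of a lottery with these probabilities. By linear programming duality, there are prices $q$ at which every bundle used by an optimal lottery is demanded. Let $U$ be the maximum utility at $q$, and let $Q$ be the convex hull of the indicator vectors of the demanded bundles. The affine function $\ell(y)=U+q\cdot y$ agrees with $v$ on the vertices of $Q$. Hence $x$ lies in the polytope $Q'=\{y\in Q:\ell(y)=V\}$.

A vertex of $Q'$ is either a vertex of $Q$ of value $V$, or lies on an edge of $Q$ whose endpoints $\one_A,\one_B$ satisfy $v(A)<V<v(B)$. In the second case, let $r$ be a linear objective whose maximizers over $Q$ form this edge. For small $\eta>0$, exactly $A$ and $B$ are demanded at $q-\eta r$. Theorem~\ref{thm:adjacent} then gives $v(A)\ge v(B)-c>V-c$.

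So every vertex of $Q'$, and therefore $x$, is a convex combination of bundles of value more than $V-c$. This combination is $S'$. The last statement follows by taking $S$ to attain $\MES$ and applying \eqref{eq:aps}.
\end{proof}

\begin{remark}
For marginals in $\{0,1,2\}$, the theorem says that $\APS$ is $\lfloor\MES\rfloor$ or $\lfloor\MES\rfloor-1$. The loss $c$ cannot be reduced. If every nonempty bundle is worth $c$ and $b$ is slightly below $1/m$, then $\APS=0$ while $\MES=cbm$.
\end{remark}

\section{Computing the $\APS$ with Three Marginal Values}

The results of this section are the following two theorems.

\begin{theorem}\label{thm:ptas}
There is a deterministic algorithm with the following guarantee. It receives $\varepsilon\in(0,1)$, an entitlement $b$, a set $C$ of at most three nonnegative rationals, and a value oracle for a valuation with marginals in $C$. It returns a number $z$ with $(1-\varepsilon)\APS\le z\le\APS$, and a $b$-feasible lottery whose bundles all have value at least $z$. Its running time is $m^{O(1/\varepsilon)}$ times a polynomial in the input length.
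\end{theorem}

\begin{theorem}\label{thm:query}
Let $k,n\ge2$, $m=kn$ and $b=1/n$. Suppose that a randomized algorithm, for every valuation with marginals in $\{0,1,2\}$, returns with probability at least $2/3$ a number $z$ with $(1-\frac1{2k})\APS<z\le\APS$. Then it makes at least $\binom mk/(3n)$ value queries in the worst case.
\end{theorem}

For fixed $k$ the lower bound is $\Omega(m^{k-1})$, so the exponent in Theorem~\ref{thm:ptas} has the right order. For $n=2$ it is exponential in $m$, which rules out exact computation and a fully polynomial scheme in the oracle model.

\medskip
\noindent\textbf{Proof Idea.} By the ellipsoid method, it suffices to find a nearly best bundle within a given budget. We raise the weight of value relative to price from zero, and follow the demanded bundle until it becomes too expensive. Following the true demand would take exponential time. We therefore charge a small fee for each good outside the current bundle. By Theorem~\ref{thm:adjacent}, a move to an adjacent bundle gains at most $c$, so a move that covers its fees is short and can be found by enumeration. The fees obey the triangle inequality, which keeps the new bundle optimal when they are measured from it.

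\medskip
\noindent\textbf{Algorithm.} For a valuation $w$ on a set $N$ and a fee $\gamma\ge0$, the \emph{gain} of a move from $A$ to $B$ is
\[
G_A(B)=w(B)-w(A)-\gamma\,|B\setminus A| .
\]
Algorithm~\ref{alg:follow} repeatedly makes the short move with the lowest price per unit of gain.

\begin{algorithm}[ht]
\caption{Following the demand with fees}\label{alg:follow}
\DontPrintSemicolon
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{A valuation $w$ on $N$, prices $p\ge0$, a budget $\beta\ge0$, and parameters $\gamma,\Delta\ge0$ and $k\ge1$}
\Output{A bundle of price at most $\beta$}
$A\gets\emptyset$\;
\While{true}{
  $\mathcal{B}\gets\{B\subseteq N:\ |A\triangle B|\le2k,\ \ w(B)-w(A)\le\Delta,\ \ G_A(B)>0\}$\;
  \lIf{$\mathcal{B}=\emptyset$}{\Return $A$}
  Choose $B\in\mathcal{B}$ minimizing $(p(B)-p(A))/G_A(B)$\;
  \lIf{$p(B)>\beta$}{\Return $A$}
  $A\gets B$\;
}
\end{algorithm}

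Every move strictly increases $w(A)$. A valuation with three marginal values takes at most $(m+1)^3$ values, so on such a valuation the algorithm makes $m^{O(k)}$ queries and arithmetic operations.

\begin{lemma}\label{lem:follow}
Suppose that all adjacent bundles $A,B$ of $w$ with $G_A(B)>0$ satisfy $|A\triangle B|\le2k$ and $w(B)-w(A)\le\Delta$. Then for every bundle $O$ with $p(O)\le\beta$, the output of Algorithm~\ref{alg:follow} has value at least $w(O)-\gamma|O|-\Delta$.
\end{lemma}
\begin{proof}
For $\lambda\ge0$, call $A$ \emph{$\lambda$-stable} if
\[
\lambda\,G_A(D)\le p(D)-p(A)\qquad\text{for all }D\subseteq N .
\]
The empty bundle is $0$-stable. Consider an iteration that begins with a $\lambda$-stable bundle $A$. If no bundle has positive gain, then the algorithm returns $A$, and $G_A(O)\le0$ gives the lemma.

Otherwise, let $\lambda'$ be the least ratio $(p(D)-p(A))/G_A(D)$ over \emph{all} bundles $D$ of positive gain. Then $\lambda'\ge\lambda$. Also $A$ is $\lambda'$-stable: for bundles of positive gain this is the definition of $\lambda'$, and for the others $\lambda'G_A(D)\le\lambda G_A(D)$.

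We claim that the ratio $\lambda'$ is attained in $\mathcal{B}$. Choose $t>\lambda'$ such that no ratio lies in $(\lambda',t)$. Define prices $q_g=p_g/t$ for $g\in A$ and $q_g=p_g/t+\gamma$ for $g\notin A$. At these prices, the utility of $D$ minus that of $A$ is
\[
G_A(D)-\frac{p(D)-p(A)}{t}.
\]
This is positive for a bundle of ratio $\lambda'$, so $A$ is not demanded. Lemma~\ref{lem:simplex} gives a bundle $B$ adjacent to $A$ with
\[
t\,G_A(B)>p(B)-p(A)\ge\lambda'G_A(B).
\]
Hence $G_A(B)>0$, and the ratio of $B$ is less than $t$, so it equals $\lambda'$. By the hypothesis of the lemma, $B\in\mathcal{B}$. This proves the claim.

The bundle $B$ chosen by the algorithm therefore satisfies $\lambda'G_A(B)=p(B)-p(A)$. For every $D$ we have $|D\setminus A|\le|D\setminus B|+|B\setminus A|$, and so $G_B(D)\le G_A(D)-G_A(B)$. Thus
\[
\lambda'G_B(D)\le\big(p(D)-p(A)\big)-\big(p(B)-p(A)\big)=p(D)-p(B),
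\]
which means that $B$ is $\lambda'$-stable.

If $p(B)\le\beta$, the next iteration again begins with a stable bundle. If $p(B)>\beta$, then $\lambda'G_B(O)\le p(O)-p(B)<0$, so $w(B)>w(O)-\gamma|O|$. The algorithm then returns $A$, and $w(A)\ge w(B)-\Delta$.
\end{proof}

Next we remove the additive errors by guessing part of an optimal bundle.

\begin{lemma}\label{lem:budget}
In the setting of Theorem~\ref{thm:ptas}, given rational prices $p\ge0$ and a budget $\beta\ge0$, one can find a bundle $S$ with
\[
p(S)\le\beta\qquad\text{and}\qquad v(S)\ge(1-\varepsilon)\max\{v(O):p(O)\le\beta\}
\]
in time $m^{O(1/\varepsilon)}$ times a polynomial in the input length.
\end{lemma}
\begin{proof}
Let $k=\lceil3/\varepsilon\rceil$. In each of the two cases below we try all possible guesses and keep the best affordable bundle found.

\emph{Case 1: $C$ is not a progression.} Let $O$ be optimal. If $|O|\le k$, we find it by enumeration. Otherwise order $O$ greedily, always taking a good of largest marginal. Guess the set $F$ of the first $k$ goods, and the marginal $\Delta\in C$ of the $k$-th one. By submodularity, $\Delta\le v(O)/k$ and
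\[
O\setminus F\subseteq N:=\{g\notin F:v(g|F)\le\Delta\}.
\]
Run Algorithm~\ref{alg:follow} on $w=v(\cdot|F)$ restricted to $N$, with budget $\beta-p(F)$ and $\gamma=0$. Lemma~\ref{lem:generic} shows that the hypothesis of Lemma~\ref{lem:follow} holds. The output together with $F$ has value at least $v(O)-\Delta\ge(1-1/k)v(O)$.

\emph{Case 2: $C=\{a,a+h,a+2h\}$.} Number the goods in nondecreasing order of price. Among the optimal bundles, let $O$ have the least sum of indices. Guess the longest prefix $F=\{1,\dots,f\}$ contained in $O$.

For $g\in O\setminus F$, replacing $g$ by good $f+1$ keeps the bundle affordable and lowers the sum of indices. So the replacement strictly lowers the value. Good $f+1$ adds at least $a$, and hence $v(g|O-g)>a$. This means that $v(g|O-g)\ge a+h\ge c/2$. By submodularity,
\begin{equation}\label{eq:size}
c\,|O\setminus F|\le2\,v(O).
\end{equation}

If $|O\setminus F|\le2k$, we find $O$ by enumeration. Otherwise \eqref{eq:size} gives $c\le v(O)/k$. Run Algorithm~\ref{alg:follow} on $w=v(\cdot|F)$ restricted to $[m]\setminus F$, with budget $\beta-p(F)$, $\Delta=c$ and $\gamma=c/k$.

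Let $A,B$ be adjacent with $G_A(B)>0$. Theorem~\ref{thm:adjacent} gives $\gamma|B\setminus A|<w(B)-w(A)\le c$, so $|B\setminus A|<k$. It also gives $|A\setminus B|\le|B\setminus A|+1\le k$. Thus Lemma~\ref{lem:follow} applies. By \eqref{eq:size}, the output together with $F$ has value at least
\[
v(O)-\frac ck\,|O\setminus F|-c\ \ge\ \Big(1-\frac3k\Big)v(O).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ptas}]
Write $b=b_1/b_2$ with positive integers $b_1,b_2$, and let $\xi=1/(2b_1\,m!)$. Consider the system
\begin{equation}\label{eq:system}
p\ge0,\qquad p([m])\le\frac1b-\xi,\qquad p(S)\ge1\ \text{ for all $S$ with }v(S)\ge(1-\varepsilon)\APS .
\end{equation}
For every $p$ we can find a violated inequality, without knowing the $\APS$. Suppose that $p$ satisfies the first two conditions, and put $\beta=b\cdot p([m])<1$. By \eqref{eq:aps}, some bundle of price at most $\beta$ has value at least $\APS$. Lemma~\ref{lem:budget} then returns $S$ with $v(S)\ge(1-\varepsilon)\APS$ and $p(S)<1$. If it ever returns $\emptyset$, then $\APS=0$, and we output $z=0$ and the empty bundle.

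With this separation oracle, the ellipsoid method~\cite{GLS} produces in polynomially many calls a family $\mathcal{S}$ of bundles whose inequalities already make \eqref{eq:system} infeasible. Thus
\[
\tau=\min\{p([m]):p\ge0,\ p(S)\ge1\text{ for all }S\in\mathcal{S}\}>\frac1b-\xi .
\]
By Cramer's rule, $\tau$ has denominator at most $m!$. If $\tau<1/b$, then $1/b-\tau\ge2\xi$, a contradiction. So $\tau\ge1/b$.

Solving the dual program gives weights $y_S\ge0$ on $\mathcal{S}$ of total $\tau$, with weight at most $1$ on each good. The probabilities $y_S/\tau$ form a $b$-feasible lottery. Let $z$ be the least value of a bundle in its support. Then $z\ge(1-\varepsilon)\APS$ by construction, and $z\le\APS$ by \eqref{eq:aps}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:query}]
For a family $\T$ of $k$-element bundles, define
\[
u_\T(S)=\begin{cases}
2|S| & \text{if }|S|<k,\\
2k-1 & \text{if }|S|=k\text{ and }S\notin\T,\\
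2k & \text{otherwise.}
\end{cases}
\]
A marginal over $S$ is $2$ if $|S|\le k-2$, lies in $\{1,2\}$ if $|S|=k-1$, lies in $\{0,1\}$ if $|S|=k$, and is $0$ otherwise. So $u_\T$ is submodular with marginals in $\{0,1,2\}$.

If $\T=\emptyset$, uniform prices show that $\APS\le2k-1$. If $\T$ is a partition of $[m]$, then $\APS=2k$. The algorithm therefore distinguishes the two cases with advantage at least $1/3$.

Let $\T$ be a uniformly random partition into $k$-element bundles. With the same random bits, the runs on $u_\emptyset$ and $u_\T$ agree until a member of $\T$ is queried. Each query of the run on $u_\emptyset$ lies in $\T$ with probability at most $n/\binom mk$. The union bound completes the proof.
\end{proof}

\begin{remark}\label{rem:kkm}
Up to scaling, the reduction of~\cite{KKM} uses $u_\T$ with $k=3$, where $\T$ is an instance of three-dimensional matching. The $\MMS$ equals $6$ exactly when $\T$ has a perfect matching, which proves their theorem about the $\MMS$. However, a $b$-feasible lottery has expected size at most $3$. So the $\APS$ equals $6$ exactly when $\T$ has a \emph{fractional} perfect matching, and equals $5$ otherwise. Theorem~\ref{thm:ptas} shows that, unless $\mathsf{P}=\NP$, no other reduction with efficiently evaluable valuations can prove the corollary about the $\APS$.
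\end{remark}

\section{Submodular Valuations with Four Marginal Values}

We now show that neither Theorem~\ref{thm:flat} nor, unless $\mathsf{P}=\NP$, Theorem~\ref{thm:ptas} extends to all sets of four values. In a \emph{$3$-coverage valuation}, each good covers three elements of a universe, and a bundle is worth the number of elements that it covers. Such a valuation is submodular with marginals in $\{0,1,2,3\}$.

\begin{theorem}\label{thm:four}
There is a constant $\alpha>0$ such that the following hold for $3$-coverage valuations and $b=1/2$.
\begin{enumerate}
\item It is $\NP$-hard to approximate the $\APS$ within $1-\alpha$.
\item For infinitely many $m$, some valuation on $m$ goods has $\MES-\APS\ge\alpha m$.
\end{enumerate}
\end{theorem}

Both parts use cubic graphs. Write $\cut(U)$ for the number of edges leaving a vertex set $U$. In a cubic graph, exactly $(3|U|+\cut(U))/2$ edges have an endpoint in $U$.

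\begin{proof}[Proof of part 1]
\textbf{Reduction.} The size $\mu$ of a maximum cut in a cubic graph $G$ is $\NP$-hard to approximate within some constant factor~\cite{AK,BK}. Let $G$ have $r$ vertices. The goods are the $2r$ vertices of two disjoint copies of $G$, and each good covers its three edges.

\noindent\textbf{Correctness.} At uniform prices the agent can afford at most $r$ goods, so $\APS\le3r/2+\mu$. Conversely, take one side of a maximum cut in the first copy and the other side in the second copy. This bundle and its complement both have $r$ goods and value $3r/2+\mu$. Hence $\APS=\MMS=3r/2+\mu$.

Since $\mu\ge3r/4$, we have $\APS\le3\mu$. Subtracting $3r/2$ from a $(1-\alpha)$-approximation of the $\APS$ therefore gives a $(1-3\alpha)$-approximation of $\mu$.
\end{proof}

\begin{proof}[Proof of part 2]
There is a constant $\eta\in(0,1]$ for which infinitely many cubic graphs $(V,E)$, with $|V|=r$, satisfy $\cut(U)\ge\eta\min\{|U|,r-|U|\}$ for all $U\subseteq V$~\cite{HLW}. Let the goods be $V\cup E$, so that $m=5r/2$. A vertex covers its three vertex--edge incidences. An edge covers its two incidences and one private element.

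For $U\subseteq V$ and $F\subseteq E$, let $o$ be the number of incidences between $U$ and $F$. Then
\[
v(U\cup F)=3|U|+3|F|-o .
\]
Choosing $V$ or $E$ with equal probability shows that $\MES\ge15r/4$.

Write $\APS=15r/4-D$. Let $U\cup F$ be a $\frac12$-feasible lottery that always has at least this value, and put $t=|U|-r/2$. We have $\E[t]\le0$ and $\E|F|\le3r/4$. Taking the expectation of the value gives $\E[o]\le D+3\E[t]$, and so
\begin{equation}\label{eq:means}
0\le\E[o]\le D,\qquad\E[t]\ge-D/3 .
\end{equation}

At most $o$ edges of $F$ have an endpoint in $U$. Hence $|F|\le3r/2-(3|U|+\cut(U))/2+o$, and
\[
v(U\cup F)\le\frac{15r}4-\frac32\big(t+\cut(U)\big)+2o .
\]
It follows that, in every outcome,
\[
t+\cut(U)\le\tfrac23(D+2o).
\]
The right side is nonnegative, and its expectation is at most $2D$ by \eqref{eq:means}. Therefore $\E[\max\{t,0\}]\le2D$ and $\E[\cut(U)]\le7D/3$. In particular,
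\[
\E|t|=2\,\E[\max\{t,0\}]-\E[t]\le13D/3 .
\]

Finally, expansion gives $\eta r/2\le\cut(U)+|t|$. Taking expectations yields $\eta r/2\le20D/3$, that is, $D\ge3\eta m/100$.
\end{proof}

\section{Conclusion}

For submodular valuations, three is the largest number of marginal values that always keeps the $\APS$ within one good of $\MES$. Unless $\mathsf{P}=\NP$, it is also the largest number that always allows an approximation scheme. With marginals in $\{0,\frac12,1\}$ the two standard shares behave differently: the $\APS$ can be approximated arbitrarily well, while the $\MMS$ is $\NP$-hard to approximate beyond $5/6$~\cite{KKM}.

Some larger sets of marginals remain tractable, since the proof of Lemma~\ref{lem:generic} applies whenever all pairwise sums in $C$ are distinct. A classification of all finite sets $C$ is open. We have also not determined the exact ratio between $\APS$ and $\MMS$ for three marginal values, or the best fraction of the $\APS$ that all agents can receive simultaneously. The question of~\cite{KKM} about the exact ratio for binary subadditive valuations is not addressed by our methods.

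\end{document}
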